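# The Exact Cost of the SmoothGrad and VarGrad Series as Treewidth of $p$-Loop Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Seo et al. (2018) expanded SmoothGrad and VarGrad in higher-order partial derivatives and judged both series numerically intractable. We determine how far that cost can be reduced. Consider a network with at most $N$ inputs and $N$ neurons, and let $\tau(p)$ be the largest treewidth of a graph with $p$ independent cycles. First, the $\sigma^{2p}$ term of either series can be computed exactly in $O_p(N^{\tau(p)+1})$ operations. This exponent is at most $p/3+o(p)$, against $p+2$ for Taylor-mode differentiation. Second, no subtraction-free circuit has a smaller exponent, and no program built from whole-array operations can use fewer than $\tau(p)+1$ indices. For unrestricted arithmetic circuits, the exponent equals that of the hardest graph-counting problem with $p$ cycles.

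## 1. Introduction

SmoothGrad (Smilkov et al., 2017) and VarGrad (Adebayo et al., 2018) are the mean and the variance of a saliency map under Gaussian input noise. Seo et al. (2018) replaced the sampling by series in the noise level $\sigma$. They did not evaluate these series. Their Section 5.3 gives two obstacles: the multi-indices must be enumerated, and a derivative must be computed for each one.

Exact methods of automatic differentiation face the same obstacles. For $d$ inputs, Taylor mode obtains the $p$-th SmoothGrad term from order $d^p$ directional derivatives. It has been unclear whether this cost belongs to the series or only to the method.

In this paper, we sum over neurons instead of multi-indices. Each term then becomes a finite sum of contractions on graphs with $p$ cycles. Conversely, we show that every such graph can be planted in a network. The two directions give matching bounds.

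Our contributions are these:

- We compute both series with exponent $\tau(p)+1$. The $\sigma^4$ terms, and the biharmonic operator of a deep network, cost $O(N^3)$ instead of $O(N^4)$.
- We prove that this is optimal in two models of computation. For one of them we construct a pair of networks of size $O(p)$, with any smooth non-affine activation, that no cheaper program can distinguish.
- We identify the exponent for unrestricted circuits. We also give asymptotically matching subtraction-free bounds for networks with far more neurons than inputs.

## 2. Notation

A network with $d$ inputs and $m$ neurons is given by

$$z_u=b_u+\sum_{i=1}^d A_{ui}x_i+\sum_{v<u}W_{uv}\varphi_v(z_v),\qquad S(x)=\sum_{u=1}^m c_u\varphi_u(z_u).\tag{1}$$

Each $\varphi_u$ is smooth near $z_u(x)$. This form covers any depth, skip connections and convolutions. It covers products through squares, and softmax through $\exp$ and $\log$. Put $N=\max(d,m)$.

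We fix $x$ and write $a_{u,k}=\varphi_u^{(k)}(z_u(x))/k!$. The *data* of our problem are $A,W,c$ and the vectors $a_k=(a_{u,k})_u$ for $1\le k\le 2p+1$. One forward pass supplies them. We use two models of computation.

A **subtraction-free circuit** starts from the data and nonnegative rational constants, and uses binary additions and multiplications. The data themselves may be negative. This model contains every order of accumulating the sums and products of the chain rule.

An **array program** builds arrays whose indices range over inputs or neurons. It starts from the data, the equality arrays $1[i=j]$, and the label of the group (layer or input block) containing each index. A step does one of two things:

1. It applies an arbitrary function entrywise to earlier arrays, with any broadcasting, permutation or repetition of indices.
2. It removes an index by a sum, a maximum, or any other function of the multiset of entries.

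The *width* is the largest number of indices of any array. A matrix product has width three, and a step of width $w$ touches up to $N^w$ entries. The program may depend on $p,d,m$ and may have any length. This model allows subtraction, division and polarization, but it treats the members of a group alike.

The *cycle rank* of a connected multigraph is $|E|-|V|+1$. A *tree decomposition* is a tree of vertex sets, called bags, such that each edge lies in a bag and the bags containing each vertex form a nonempty subtree. The *treewidth* $\operatorname{tw}$ is the least possible size of the largest bag, minus one. For $p\ge1$, define

$$\tau(p)=\max\{\operatorname{tw}(G): G\text{ is connected with cycle rank at most }p\}.\tag{2}$$

Lastly, given finite sets $\Omega_v$ and a matrix $X^{uv}$ on each edge of $G$, put

$$P_G(X)=\sum_{f\in\prod_v\Omega_v}\ \prod_{uv\in E(G)}X^{uv}_{f(u),f(v)}.\tag{3}$$

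Unless stated otherwise, every $\Omega_v$ is $[n]=\{1,\dots,n\}$.

## 3. Related Works

### 3.1. Previous Works On Higher-order Differentiation

**Taylor Mode.** Griewank et al. (2000) recover mixed derivatives from univariate Taylor series. The forward Laplacian (Li et al., 2024) and collapsed Taylor mode (Dangel et al., 2025) reduce the cost by constant factors. For $\Delta^pS$, Taylor mode propagates order $d^p$ directions, which costs order $N^{p+2}$ on a dense network with $d\asymp m$. We know of no earlier exact method with a smaller exponent under ordinary matrix multiplication. Shi et al. (2024) estimate differential operators by sampling. Wu et al. (2026) approximate Gaussian expectations of wide random networks by propagating cumulants.

**Trees and Contractions.** Expanding derivatives over trees is classical. Kaspschak and Meißner (2020) do so for networks, and Laurent and Vilmart (2020) represent Laplacians by extra edges on trees. Contraction along a tree decomposition is also standard (Díaz et al., 2002). Our upper bound combines these ideas.

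**Lower Bounds for Graph Counting.** Komarath et al. (2020) found the subtraction-free complexity of $P_G$, and we use their theorem. Curticapean et al. (2017) showed that a combination of homomorphism counts is as hard as its hardest term; Theorem 3 is in the same spirit. Our example uses the parity construction of Cai et al. (1992), whose link to treewidth is due to Dawar and Richerby (2007). Array programs are close to the tensor language of Geerts and Reutter (2022). Our product gate is a variant of the one in Lin et al. (2017). What we add is a two-way reduction between network derivatives and graphs that loses nothing in the exponent.

### 3.2. Brief Reviews On The Two Series

Let $M=\nabla S$ be the saliency map. Let $M^{(k)}(\epsilon)$ be the degree-$k$ part of the Taylor series of $M(x+\epsilon)$, and let $Z\sim\mathcal N(0,I_d)$.

**SmoothGrad.** The coefficient of $\sigma^{2p}$ in the formal expansion of $\mathbb E M(x+\sigma Z)$ is

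$$\mathrm{SG}_p=\mathbb E\,M^{(2p)}(Z)=\frac{\Delta^pM(x)}{2^pp!}\in\mathbb R^d.\tag{4}$$

This is the block $|s|=2p$ in Theorem 1 of Seo et al.

**VarGrad.** The corresponding coefficient of the coordinatewise variance is

$$\mathrm{VG}_p=\sum_{j+k=2p,\ j,k\ge1}\operatorname{Cov}\big(M^{(j)}(Z),M^{(k)}(Z)\big)\in\mathbb R^d.\tag{5}$$

Theorem 2 of Seo et al. omits covariances between distinct monomials whose degrees have the same parity. For $M(x)=x+x^3$ at $0$, the variance is $\sigma^2+6\sigma^4+15\sigma^6$, and their formula lacks the middle term. We work with the full coefficient (5).

## 4. Rethinking the Series with Treewidth

### 4.1. Motivation

The derivative tensors of a network are large, but they are assembled from a few matrices. Put $D=\operatorname{diag}(a_1)$ and

$$J=(I-WD)^{-1}A,\qquad K=(I-WD)^{-1}W,\qquad \rho^\top=c^\top(I+DK).\tag{6}$$

A higher derivative of $S$ is a sum over trees whose edges carry $J$ or $K$. A Gaussian expectation joins the leaves in pairs, and each pair closes one cycle. Summing over multi-indices amounts to cutting all $p$ cycles and holding one index fixed for each. A graph with $p$ cycles can often be contracted with far fewer indices.

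This leads to three questions:

- How much does the best order of contraction save?
- Can a method that ignores this expansion save more?
- What changes with fast matrix multiplication, or when $m$ is much larger than $d$?

The answers follow. All proofs are in the Appendix.

### 4.2. Neither Series Needs Its Multi-indices

**Theorem 1.** *For every $p\ge1$, all coordinates of $\mathrm{SG}_p$ and $\mathrm{VG}_p$ are computed by a subtraction-free circuit of size $O_p(N^{\tau(p)+1})$, and by an array program of width $\tau(p)+1$. The same holds for $\Delta^pS(x)$. Moreover,*

$$\tau(1),\dots,\tau(5)=2,2,3,3,4,\qquad \Omega(p)\le\tau(p)\le p/3+o(p).$$

*Proof.* See Appendix C.

### 4.3. The Exponent Cannot Be Lowered In Either Model

**Theorem 2.** *Let $p\ge1$.*

*(a) For $d=m=N$, every subtraction-free circuit for $\mathrm{SG}_p$, or for $\mathrm{VG}_p$, has size $\Omega_p(N^{\tau(p)+1})$.*

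*(b) Let $\varphi:\mathbb R\to\mathbb R$ be smooth and not affine. There are two networks with the same groups, with $O(p)$ inputs and neurons, and with all activations equal to $\varphi$, that have the following property at $x=0$. One coordinate of $\mathrm{SG}_p$ equals $2^p$ for the first network and $0$ for the second, yet every array program of width at most $\tau(p)$ returns the same value in that coordinate for both.*

*There is also such a pair for which the coordinate sums of $\mathrm{VG}_p$ differ, while every such program returns equal sums. Hence, for either series and all large $d,m$, the least width is exactly $\tau(p)+1$.*

*Proof.* See Appendix D.

### 4.4. Without Restrictions, Both Series Are Graph Counting

Let $e(G)$ be the infimum of those $\gamma$ for which $P_G$ has arithmetic circuits of size $O(n^\gamma)$, with subtraction allowed. Define the exponents of $\mathrm{SG}_p$ and $\mathrm{VG}_p$ in the same way, with $d=m=N$.

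**Theorem 3.** *Both exponents equal*

$$\sup\{e(G):G\text{ is connected and simple, with cycle rank at most }p\}.$$

*For $p=1,2$ this is the matrix multiplication exponent $\omega$. Under the Exponential Time Hypothesis (ETH), neither term can be computed from rational data of bit length $L$ in time $f(p)L^{o(p/\log p)}$, for any computable $f$.*

*Proof.* See Appendix E.

### 4.5. Large Networks Cost The Square Root Of Enumeration

**Theorem 4.** *(a) Both $\mathrm{SG}_p$ and $\mathrm{VG}_p$ have subtraction-free circuits of size $O_p\big(d^{p/2}N^{O(p^{3/4})}\big)$.*

*(b) Let $\kappa\ge6$ be even, let $p$ be a sufficiently large multiple of $\kappa$, and let $m=d^\kappa$. Every subtraction-free circuit for either term has size $\Omega_p\big(d^{(1/2-1/\sqrt\kappa)p}\big)$.*

*Proof.* See Appendix F.

**Table 1.** Exponent of $N$ for $\mathrm{SG}_p$ on dense networks with $d\asymp m$. The last row also holds for $\mathrm{VG}_p$.

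| $p$ | 1 | 2 | 3 | 4 | 5 | large $p$ |
|---|---|---|---|---|---|---|
| Taylor mode, then backpropagation | 3 | 4 | 5 | 6 | 7 | $p+2$ |
| Optimal in both models | 3 | 3 | 4 | 4 | 5 | $\tau(p)+1\le p/3+o(p)$ |

## 5. Discussions

### 5.1. Observations on the Theorems

**Low Orders.** The second correction to the saliency map has the same order of cost as the first. The reason is that no graph with two cycles has a $K_4$ minor. As an example, put

$$\Gamma=JJ^\top,\qquad \gamma=\operatorname{dg}\Gamma,\qquad B=K\operatorname{diag}(a_2),\qquad \mu=B\gamma.$$

Here $\operatorname{dg}$ extracts the diagonal. Write $\circ$ for the entrywise product of matrices, and multiply vectors entrywise. The expansion in Lemma 1 gives

$$\begin{aligned}\Delta^2S=8\rho^\top\Big[\,&3a_4\gamma^2+3a_3\big(\gamma\mu+2\operatorname{dg}(B(\Gamma\circ\Gamma))\big)+a_2\mu^2\\&+a_2\operatorname{dg}\big(2B(\Gamma\circ\Gamma)B^\top+6K\operatorname{diag}(a_3\gamma)\Gamma+4B\operatorname{diag}(\mu)\Gamma+8B(B\circ\Gamma)\Gamma\big)\Big].\end{aligned}$$

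The graph $K_4$ first appears at $p=3$. The $\sigma^6$ term can therefore count the 4-cliques of an $n$-vertex graph, using a network of $O(n)$ neurons.

**VarGrad.** VarGrad is quadratic in the score and has a separate variance for every input. Its exponent is nevertheless that of SmoothGrad, because joining its two trees at the output coordinate closes no cycle.

### 5.2. Comparison with Earlier Views

**Multi-indices.** Both obstacles named by Seo et al. can be avoided, since our circuits tabulate no high-order derivative. For networks of size polynomial in $d$, Theorem 4 replaces $d^p$ by $d^{p/2+o(p)}$. For subtraction-free circuits, no constant below $1/2$ works for all polynomial sizes.

**Intractability.** Their conclusion remains valid at high order. The exponent grows linearly with $p$ in both of our models. Under ETH it is not $o(p/\log p)$ for any algorithm.

### 5.3. Scope of the Bounds

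Our results concern exact coefficients in the worst case. They say nothing about convergence of the series or about Monte Carlo estimates. The hidden constants grow quickly with $p$, and Taylor mode can remain cheaper on sparse networks or when $d$ is small. Fast matrix multiplication lies outside both models of Theorem 2. It is covered by Theorem 3, whose exponent is numerically unknown even for $p=1$.

## 6. Conclusions

We determined the cost of evaluating the derivative series of the two noise-adding methods. First, $\tau(p)+1$ indices suffice for the $p$-th term, which improves on Taylor mode from $p=2$ onward. Second, this exponent is optimal for subtraction-free circuits and for array programs. Beyond these models, lowering the exponent is equivalent to lowering it for the hardest graph-counting problem with $p$ cycles.

# Appendix

## A. Notation Table

| Term | Meaning |
|---|---|
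| Diagram | A connected multigraph with an index range and a vector at each vertex, a matrix on each edge, and one output vertex |
| Value of a diagram | The product of all these entries, summed over every index except the output index |
| Wiring | A connected simple graph $H$ with all degrees 2 or 3, together with $p$ pairwise non-adjacent *sources* of degree 2 whose removal leaves a tree, and one further *root* of degree 2 |
| $u\to v$ | An edge of a wiring, directed away from a source or along the tree toward the root |
| Block-linear part | For indeterminates divided into blocks, the terms of degree exactly one in every block |

A wiring has cycle rank $p$. Each of its non-source vertices has one or two incoming edges, and the root has two.

## B. Lemmata

**Lemma 1.** *Each of $\mathrm{SG}_p$ and $\mathrm{VG}_p$ is a sum of the values of $O_p(1)$ diagrams built from $J,K,\rho$ and the $a_k$. Each diagram arises from a tree with at most $4p+1$ vertices by identifying $p$ disjoint pairs of leaves that carry input indices. In particular, it has cycle rank $p$.*

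*Proof.* We work with formal series in $\epsilon$. Put $\delta=z(x+\epsilon)-z(x)$ and $\nu_u=\sum_{k\ge2}a_{u,k}\delta_u^k$. Equation (1) gives $\delta=A\epsilon+W(D\delta+\nu)$. Hence

$$\delta=J\epsilon+K\nu,\qquad S(x+\epsilon)-S(x)=c^\top DJ\epsilon+\rho^\top\nu.$$

The degree-$j$ part of $\nu$ involves only lower-degree parts of $\delta$. By induction, for $j\ge2$, the degree-$j$ part of $S$ is a sum over ordered rooted trees with $j$ leaves in which each internal vertex has at least two children. Internal vertices carry neuron indices, leaves carry input indices, and all indices are summed. The factors are:

- $\rho$ at the root, and $a_k$ at each vertex with $k$ children;
- $K$ on each edge between internal vertices;
- $J$ on each edge to a leaf, and $\epsilon$ at each leaf.

Such a tree has at most $j-1$ internal vertices.

Differentiating in $\epsilon_i$ marks one leaf, fixes its index to $i$, and removes its factor $\epsilon$. By Isserlis' formula, taking the Gaussian expectation sums over the pairings of the remaining leaves and identifies each pair. With $j=2p+1$ this gives $\mathrm{SG}_p$.

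For $\mathrm{VG}_p$, take two marked trees with $2p$ unmarked leaves in total. Identifying the two marked leaves gives a single tree. Pairings with no pair between the two original trees sum to the product of the means. The covariance is therefore the sum over all other pairings. ∎

**Lemma 2.** *Let $G$ be connected and simple, with cycle rank between $1$ and $p$. There is a wiring $H$ with $O(p+|E(G)|)$ vertices such that $\operatorname{tw}(H)\ge\operatorname{tw}(G)$ and $P_G(X)=P_H(X')$, where $X'$ is computed from $X$ in $O_{G,p}(n^2)$ operations. In particular, some wiring with $O(p)$ vertices has treewidth $\tau(p)$.*

*Proof.* We apply four steps.

1. Repeatedly sum out vertices of degree one, absorbing each resulting vector into a remaining edge at its neighbour. The treewidth, which is at least two, does not change.
2. Add paths of length two between distinct vertices until the cycle rank is $p$. Give each new edge weight $1$ when the middle index is $1$, and weight $0$ otherwise.
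3. Replace each vertex of degree $k>3$ by a path of $k-2$ vertices of degree three, joined by identity matrices.
4. Choose a spanning tree. Subdivide the $p$ other edges to create the sources, and subdivide one tree edge to create the root. In each subdivision, one half keeps the old matrix and the other receives the identity.

Every step preserves the value (3). The graph left by step 1 is a minor of $H$, which gives the treewidth inequality.

For the last claim, take $G$ minor-minimal among the graphs attaining (2). If $\tau(p)=2$, it is a triangle. Otherwise it has minimum degree at least three, since removing a leaf or suppressing a vertex of degree two preserves any treewidth of at least three. Then $3|V|\le2|E|$ and $|E|\le|V|+p-1$ give $|E|\le3p-3$. ∎

Given a wiring $H$ with root $r$, introduce an input $x_{v,\alpha}$ for each source $v$ and each $\alpha\in\Omega_v$. Put $Q_{v,\alpha}=x_{v,\alpha}$ at the sources. At the other vertices put

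$$Q_{v,\alpha}=\prod_{u\to v}\ \sum_{\beta\in\Omega_u}X^{uv}_{\beta,\alpha}Q_{u,\beta},\qquad\text{and let}\qquad Q=\sum_\alpha Q_{r,\alpha}.\tag{7}$$

In the expansion of $Q$, every tree vertex receives one index and every source receives two. Thus $Q$ is homogeneous of degree $2p$ in $x$. Taking the expectation forces the two indices of each source to agree, so

$$\mathbb E\,Q(Z)=P_H(X).\tag{8}$$

**Lemma 3.** *Let $\varphi$ be smooth and not affine. There are networks $S,S^+,S^-$ with activation $\varphi$ and $O(\sum_v|\Omega_v|)$ inputs and neurons such that, at $x=0$,*

$$\mathrm{SG}_p(S)_0=P_H(X),\qquad\sum_i\big(\mathrm{VG}_p(S^+)_i-\mathrm{VG}_p(S^-)_i\big)=8p\,P_H(X).\tag{9}$$

*The $a_{u,k}$ do not depend on $X$. Each weight is a constant, or a constant multiple of one entry of $X$.*

*Proof.* On some interval $\varphi''$ has no zero, so we can choose $b$ with $\varphi'(b)\varphi''(b)\ne0$. Then

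$$\frac{\varphi(b+s)-\varphi(b)}{\varphi'(b)}=s\,(1+O(|s|)),$$

$$\frac{\varphi(b+s+s')-\varphi(b+s)-\varphi(b+s')+\varphi(b)}{\varphi''(b)}=ss'\,(1+O(|s|+|s'|)).$$

These gates use two and four neurons, all with bias $b$. Use them for the products with one and two factors in (7). At $x=0$ every preactivation equals $b$. Induction toward the root shows that the result is $\hat Q=Q+O(|x|^{2p+1})$.

Add an input $x_0$ and one more product gate to obtain $S=x_0Q+O(|x|^{2p+2})$. The degree-$2p$ part of $\partial_0S$ is $Q$. The first identity now follows from (8).

For the second identity, use one product gate for each input of $Q$ to obtain $R=\frac12|x|^2+O(|x|^3)$, and put $S^\pm=R\pm\hat Q$. Only the cross terms between $R$ and $\hat Q$ survive in the difference in (9). Since $\nabla\hat Q$ starts in degree $2p-1$, the difference is

$$4\sum_i\operatorname{Cov}(Z_i,\partial_iQ(Z))=4\,\mathbb E[Z\cdot\nabla Q(Z)]=8p\,\mathbb EQ(Z),$$

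by Euler's identity. ∎

**Lemma 4.** *Let a network with $d$ inputs and $m$ neurons compute a polynomial $F$ with $F(0)=0$. Suppose that its data at $0$ are nonnegative rationals or indeterminates, and that the indeterminates form $O_p(1)$ blocks. Assume:*

- *the block-linear part $Q$ of $F$ is homogeneous of degree $2p$ in $x$;*
- *for some $k\ge1$, $F$ is homogeneous of degree $k$ in the union of some $k$ blocks.*

*Then a subtraction-free circuit of size $s$ for $\mathrm{SG}_p$ or $\mathrm{VG}_p$, on at least $d+1$ inputs and $m+d$ neurons, yields one of size $O_p(s+d)$ for $\mathbb EQ(Z)$.*

*Proof.* Set all unused weights to zero. For SmoothGrad take $S=\frac12(x_0+F)^2$. Then $\partial_0S=x_0+F$, so the block-linear part of $(\mathrm{SG}_p)_0$ is $\mathbb EQ(Z)$.

For VarGrad take $S=F+\frac12|x|^2$ and sum the coordinates. Terms quadratic in $F$ have degree $2k$ in the chosen $k$ blocks, so they are not block-linear. The block-linear part is therefore $2\,\mathbb E[Z\cdot\nabla Q(Z)]=4p\,\mathbb EQ(Z)$.

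Both substitutions keep the circuit subtraction-free. To extract the block-linear part, replace each gate by one gate for each set $T$ of blocks. This gate holds the terms of degree one in each block of $T$ and degree zero in the others. Sums act componentwise, and a product becomes a sum over the splittings of $T$. The size grows by a factor $O_p(1)$. ∎

We also use two published results.

**Lemma 5** (Komarath et al., 2020, Theorem 1 and Lemma 1). *For a fixed connected simple graph $G$ with at least one edge, every subtraction-free circuit for $P_G$ has size $\Omega(n^{\operatorname{tw}(G)+1})$.*

**Lemma 6** (Seymour and Thomas, 1993). *If $\operatorname{tw}(H)\ge w$, one can assign to each set $Y$ of at most $w$ vertices a component $C(Y)$ of $H-Y$, so that $Y\subseteq Y'$ implies $C(Y')\subseteq C(Y)$.*

## C. Proof of Theorem 1

The matrix $WD$ is strictly lower triangular. Forward substitution in $J=A+WDJ$ and $K=W+WDK$ computes (6) with $O(N^3)$ additions and multiplications. An array program of width three obtains the same result by iterating these equations $m$ times. A triangle shows that $\tau(p)+1\ge3$.

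Each diagram of Lemma 1 has a tree decomposition with $O_p(1)$ bags of size at most $\tau(p)+1$. Root it at a bag containing the output vertex, and assign each factor to a bag containing its indices. Process the bags from the leaves. At each bag, multiply its factors by the tables of its children, and sum out the indices absent from its parent. At the root, sum out all indices except the output.

This uses $O_p(N^{\tau(p)+1})$ additions and multiplications, and has width at most $\tau(p)+1$. For $\Delta^pS$, use trees with $2p$ leaves and no marked leaf, and multiply by $2^pp!$.

It remains to evaluate $\tau$. Cycle rank does not increase under minors. Treewidth at least three requires a $K_4$ minor, which has cycle rank three. Treewidth at least four requires one of four minors (Arnborg et al., 1990): $K_5$, the octahedron, the pentagonal prism, or the Wagner graph. Their cycle ranks are $6,7,6,5$, and each has treewidth four. Deleting an edge of a cycle lowers treewidth by at most one, so $\tau(p+1)\le\tau(p)+1$. The five listed values follow.

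For $p\ge2$, a wiring is a subdivision of a cubic multigraph on $2p-2$ vertices. Subdivision does not raise treewidth above the larger of its old value and two. Graphs of maximum degree three on $k$ vertices have treewidth at most $k/6+o(k)$ (Fomin and Høie, 2006). Lemma 2 thus gives $\tau(p)\le p/3+o(p)$. Cubic expanders have linear treewidth (Grohe and Marx, 2009), so $\tau(p)=\Omega(p)$. ∎

## D. Proof of Theorem 2

By Lemma 2, fix a wiring $H$ with $O(p)$ vertices and treewidth $w=\tau(p)$.

**Part (a).** Place $n$ inputs at each source and $n$ neurons at each other vertex, with zero biases. The weights along an edge $e$ form a block $X^e$ of indeterminates. Use the activation $z\mapsto z$ at vertices with one incoming edge, and $z\mapsto z^2/2$ at vertices with two. Let $F$ be the sum of the outputs of the root neurons.

At a vertex with two incoming edges, a neuron outputs $(L_1+L_2)^2/2$. The terms $L_1$ and $L_2$ involve disjoint nonempty sets of blocks, because the non-source vertices form a tree. Only $L_1L_2$ can contain terms linear in all of these blocks. By induction, the block-linear part of $F$ is the polynomial $Q$ of (7). Also, $F$ is homogeneous of degree two in the two blocks at the root.

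Lemma 4 and (8) turn a circuit of size $s$ into one of size $O_p(s+n)$ for $P_H$, where $n=\Theta_p(N)$. Lemma 5 gives $s=\Omega_p(N^{w+1})$.

**Part (b): the networks.** Let $E(v)$ be the set of edges at $v$, and put

$$\Omega_v=\Big\{\alpha\in\mathbb F_2^{E(v)}:\sum_e\alpha_e=0\Big\}.$$

This set has two or four elements. For $t\in\mathbb F_2^{E(H)}$ define

$$X^e_{\alpha,\beta}(t)=1[\alpha_e+\beta_e=t_e].$$

For $t=0$, the sum (3) counts the edge sets in which every degree is even. Hence $P_H(X(0))=2^p$. If $t$ has exactly one nonzero entry, adding all edge constraints gives $0=1$. Hence $P_H(X(t))=0$.

Apply Lemma 3 to these two choices of $t$. By (9), the two SmoothGrad coordinates are $2^p$ and $0$. For at least one sign, the two networks $S^\pm$ have different VarGrad sums. It now suffices to show that every array without indices, in a program of width at most $w$, is independent of $t$. Indeed, selecting $x_0$ by its group and summing over the coordinates are permitted steps.

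**Part (b): a symmetry.** Apart from $x_0$ and the last product gate, each input or neuron has the form $(v,\alpha,\theta)$, where $\theta$ records its role in the construction. We say that it is *attached* to $v$, and its group is $(v,\theta)$. Every other index is *unattached* and forms its own group. This includes any unused indices added to reach prescribed values of $d$ and $m$.

An element $g\in\prod_v\Omega_v$ acts by $(v,\alpha,\theta)\mapsto(v,\alpha+g_v,\theta)$ and fixes the unattached indices. For $e=uv$, put $(\partial g)_e=(g_u)_e+(g_v)_e$. Write $F^t$ for the value of an array $F$ on the network with parameter $t$. Then

$$F^{t+\partial g}(g\mathbf i)=F^t(\mathbf i).\tag{10}$$

This holds for the initial arrays by construction, and both kinds of step preserve it.

**Part (b): the induction.** Take $C$ from Lemma 6. Let $\mathcal E(Y)$ be the set of edges with an end in $C(Y)$. It is nonempty, and it shrinks as $Y$ grows. Let $V(\mathbf i)$ be the set of vertices to which the entries of $\mathbf i$ are attached. We claim that every array of the program satisfies

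$$F^t(\mathbf i)=F^{t'}(\mathbf i)\quad\text{whenever }t+t'\text{ is supported in }\mathcal E(V(\mathbf i)).\tag{11}$$

An initial entry depends on $t_e$ only if both ends of $e$ lie in $V(\mathbf i)$. Such an edge is not in $\mathcal E(V(\mathbf i))$, so (11) holds initially. An entrywise step reads arrays at tuples whose vertex sets lie in $V(\mathbf i)$, so it preserves (11).

Now let $F(\mathbf i)$ be obtained from $F_1(\mathbf i,j)$ by removing $j$. Put $Y=V(\mathbf i)$, so that $|Y|\le w-1$. For unattached $j$, the entries for $t$ and $t'$ agree by induction.

Fix a vertex $v$ and consider the indices $j$ attached to it. Choose an edge $e_0\in\mathcal E(Y\cup\{v\})\subseteq\mathcal E(Y)$. Choose $t''\in\{t,\,t+1_{e_0}\}$ so that $t'+t''$ has an even number of nonzero entries. All of these entries lie in $\mathcal E(Y)$.

If two edges $e,e'$ meet at $u\in C(Y)$, then taking $g_u=1_e+1_{e'}$ and $g=0$ elsewhere gives $\partial g=1_e+1_{e'}$. Since $C(Y)$ is connected, such vectors span all even vectors supported in $\mathcal E(Y)$. Hence $t'+t''=\partial g$ for some $g$ supported on $C(Y)$. This $g$ fixes $\mathbf i$. By (10) and then the induction hypothesis,

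$$F_1^{t'}(\mathbf i,j)=F_1^{t''}(\mathbf i,gj)=F_1^{t}(\mathbf i,gj).$$

The map $j\mapsto gj$ permutes the inputs attached to $v$, and likewise the neurons. So the multisets of entries for $t$ and $t'$ agree at every $v$. This proves (11).

Finally, $\mathcal E(\varnothing)=E(H)$. An array without indices is therefore independent of $t$. ∎

## E. Proof of Theorem 3

Call the supremum $e^*$. Both series terms depend on all $N^2$ entries of $A$, so their exponents are at least two. If $G$ is a tree, then $e(G)\le2$. Otherwise apply Lemmas 2 and 3 with $\varphi(z)=z+z^2/2$ and $b=0$. They compute $P_G$ from one evaluation of $\mathrm{SG}_p$, or two of $\mathrm{VG}_p$, with $N=O_{G,p}(n)$ and $O_{G,p}(n^2)$ further operations. Thus both exponents are at least $e^*$.

For the converse we use the theorem of Baur and Strassen (1983): all first partial derivatives of a polynomial cost at most a constant multiple of the polynomial itself. Since $P_{K_3}$ is the trace of a product of three matrices, this gives $e(K_3)=\omega$, and so $e^*\ge\omega$. The identity

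$$(I-WD)^{-1}=\prod_{j=0}^{\lceil\log_2m\rceil}\big(I+(WD)^{2^j}\big)$$

computes (6) with $O(\log N)$ matrix products.

Now take a diagram of Lemma 1 and pair its value with a vector $y$ of indeterminates. Merge parallel edges, absorb vertex vectors into edges, and pad with zeros. The result is an instance of $P_G$ with cycle rank at most $p$, and its gradient in $y$ is the value of the diagram. Thus both exponents are at most $e^*$.

For $p\le2$ every graph in question has treewidth at most two. Its vertices can be summed out so that each has at most two neighbours at its turn. Each such step costs at most one matrix product and $O(n^2)$ other operations. Hence $e^*=\omega$.

For zero-one matrices, deciding whether $P_G(X)>0$ is the partitioned subgraph isomorphism problem. Marx (2010) proved that, under ETH, it has no algorithm with running time $f(G)n^{o(k/\log k)}$, where $k=|E(G)|$. Apply the reduction above to each component of $G$ that is not a tree, with $p=k$. The resulting data are rational and have bit length polynomial in $k$ and $n$. The last assertion follows. ∎

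## F. Proof of Theorem 4

**Part (a).** Consider a diagram of Lemma 1, and let $T$ be its tree before the $p$ identifications. Put $s=\lceil p^{1/4}\rceil$. Root $T$ at the output vertex. Repeatedly choose a lowest vertex whose remaining subtree has more than $s$ vertices, put it in a set $\Lambda$, and detach that subtree. Then $|\Lambda|\le|T|/s$, and $\Lambda$ contains no paired leaf. Every component of $T-\Lambda$, which we call a *piece*, has at most $s$ vertices.

Give each piece an independent uniform slot in $[s]$. Call a pair *live* at $j$ if $j$ lies weakly between the slots of its two leaves. If the leaves are in the same piece, this has probability $1/s$. Otherwise it has probability

$$1-\Big(\frac{j-1}s\Big)^2-\Big(\frac{s-j}s\Big)^2\le\frac12+\frac1s.$$

Let $L_j$ be the number of pairs live at $j$. Moving one piece changes $L_j$ by at most the size of that piece. The Efron–Stein inequality gives $\operatorname{Var}L_j\le s|T|$. Therefore

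$$\mathbb E\max_jL_j\le\max_j\mathbb EL_j+\Big(\sum_j\operatorname{Var}L_j\Big)^{1/2}\le\frac p2+\frac ps+s\sqrt{|T|}=\frac p2+O(p^{3/4}).$$

Fix slots that meet this bound. Form a path of bags in which bag $j$ consists of $\Lambda$ and the pairs live at $j$. For each piece in slot $j$, attach to bag $j$ a copy of it enlarged by the unpaired vertices of that piece.

Every edge is covered, and each pair is live on an interval of slots. So this is a tree decomposition of the diagram. A bag has at most $p/2+O(p^{3/4})$ pair indices, each with $d$ values, and $O(p^{3/4})$ other indices. The contraction of Appendix C gives the bound.

**Part (b).** Put $\ell=2p/\kappa$. By Friedman (2008), for large $\ell$ there is a simple $\kappa$-regular graph $G$ on $\ell$ vertices whose second adjacency eigenvalue is at most $2\sqrt\kappa$. It is connected and has $p$ edges.

Take $n=\lfloor(d-1)/p\rfloor$ inputs $x_{e,i}$ for each edge $e$. With indeterminates $X^v_{\mathbf i}$ and $\lambda_{v,e}$, put

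$$F=\frac1{\ell!}\Bigg(\sum_v\ \sum_{\mathbf i\in[n]^{E(v)}}\frac{X^v_{\mathbf i}}{\kappa!}\Big(\sum_{e\in E(v)}\lambda_{v,e}\,x_{e,i_e}\Big)^{\kappa}\Bigg)^{\ell}.$$

This network has $\ell n^\kappa+1$ neurons, so $m=d^\kappa$ leaves room for Lemma 4. Let each tensor $X^v$ and each scalar $\lambda_{v,e}$ be a block. Then $F$ has degree $\ell$ in the $\ell$ tensors, and its block-linear part is

$$Q=\prod_v\ \sum_{\mathbf i}X^v_{\mathbf i}\prod_{e\in E(v)}\lambda_{v,e}\,x_{e,i_e}.$$

Apply Lemma 4 and then set every $\lambda_{v,e}=1$. We obtain a subtraction-free circuit for

$$\sum_{f\in[n]^{E(G)}}\ \prod_vX^v_{f|E(v)}.$$

Substitute $X^v_{\mathbf i}=\prod_{\{e,e'\}\subseteq E(v)}Y^{ee'}_{i_e,i_{e'}}$, where the product is over pairs of distinct edges. This costs $O_p(n^\kappa)$ gates, and the result is $P_{L(G)}(Y)$ for the line graph $L(G)$.

We bound $\operatorname{tw}(L(G))$ by a separator argument, as in Harvey and Wood (2018). In any tree decomposition, each clique $E(v)$ lies in some bag; assign $v$ to one such bag. Choose a bag whose removal leaves at most $\ell/2$ assigned vertices in every branch. Partition $V(G)$ by these branches, with a singleton part for each vertex assigned to the chosen bag. Every edge of $G$ between different parts belongs to the chosen bag.

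By the eigenvalue bound, the number of edges leaving a part $U$ is at least

$$(\kappa-2\sqrt\kappa)\,|U|\,(1-|U|/\ell)\ge(\kappa-2\sqrt\kappa)\,|U|/2.$$

Summing over the parts counts each crossing edge twice. Hence

$$\operatorname{tw}(L(G))+1\ge\frac{(\kappa-2\sqrt\kappa)\,\ell}4=\Big(\frac12-\frac1{\sqrt\kappa}\Big)p.$$

For large $p$ this exceeds $\kappa$, so the $O_p(n^\kappa)$ added gates are negligible. Lemma 5 completes the proof. ∎
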